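# The Limits of Chain-of-Thought Compression: A Statistical Query Bound for Boolean DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting steps from a Chain-of-Thought (CoT) saves tokens but makes the remaining steps harder to learn. Li et al. (2026) attribute this difficulty to high-order interactions and propose an exponential law for its cost. We determine how strong such a barrier can be in the statistical query model. In our setting, the retained steps may depend on the target circuit and the input distribution, and the learner knows the class and the distribution and has unlimited computation.

Consider any class of fan-in-two Boolean circuits whose log-cardinality per step is $\rho$. We prove that keeping a $1/c$ fraction of the steps suffices for learning at cost $e^{4c\rho}$, up to polynomial factors. Thus **every constant compression ratio is achievable at polynomial statistical query cost, regardless of depth or wiring**. For logarithmic depth the bound improves to $e^{2c\rho}$, and parity trees show that the constant $2$ is optimal. We also construct $s$-step parity circuits in which every compression by a large constant factor leaves an interaction of order $\Omega(s/\log^2 s)$, although a suitably compressed chain is learnable in polynomial time.

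## 1. Introduction

Supervising intermediate steps turns hard learning problems into sequences of easy ones (Wies et al., 2023; Malach, 2024). Long chains are expensive, so one would like to delete most steps and leave them to the model's latent computation.

Li et al. (2026) study what this deletion costs. In their one-layer Transformer, a token that depends on an order-$r$ interaction receives a gradient signal of size $m^{-r}$, where $m$ is the context length. They argue that *irreducible* problems force $r$ to grow when steps are skipped, and they propose Boolean DAGs as examples. They close with a Law of CoT Compression, $\Phi\propto e^{\lambda c\rho}$, which relates the cost $\Phi$ to the amount of compression $c$ and a "logical density" $\rho$. The law is not proved, and $\rho$ is not formally defined.

Their calculation concerns the parity tree, and trees are easy to cut into small pieces. A general DAG reuses its intermediate values. Even after the best choice of retained steps, one token may depend on a large part of the computation. One might therefore expect a much stronger barrier for DAGs.

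We show that **interaction order can indeed explode on DAGs, but the statistical query cost of the best compression cannot**. We read $c$ as the number of original steps per retained step, and $\rho$ as the description length per step. Our contributions are as follows.

- **A universal compression bound.** Every class of fan-in-two circuits, under every known input distribution, can be compressed by a factor $c$ at statistical query cost $e^{4c\rho}$, up to polynomial factors. At logarithmic depth the cost is $e^{2c\rho}$ (Theorem 1). The retained steps depend on the target and the distribution, and running time is not bounded.
- **A matching lower bound at logarithmic depth.** Suitable balanced parity trees require cost $e^{2c\rho}$, up to polynomial factors, even when the retained steps depend on the target (Theorem 2).
- **Irreducible chains that are easy to learn.** We construct circuits in which every sufficiently short subsequence containing the answer has an interaction of nearly linear order. For every constant compression ratio, a polynomial-time algorithm nevertheless learns them from a suitable subsequence (Theorem 3).

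## 2. Related Work

The closest earlier result is due to Malach (2024), who introduced *length complexity*. He showed that $n$-bit parities can be computed with $\Theta(n/r)$ tokens of order $r$, and asked for a measure of a hypothesis class from which length bounds follow. Theorem 1 gives such an upper bound for statistical query learning. Kim and Suzuki (2025) analyze parity with a full chain, and Abbe et al. (2024) propose globality, a notion close to interaction order, as a barrier for Transformers. Huang et al. (2026) and Tsilivis et al. (2026) prove that parity chains can be internalized through curricula that begin with the explicit chain. Our learner never sees the deleted steps. Rajaraman et al. (2026) learn semiautomata from few interactively queried states, using a transition rule shared by all steps. Joshi et al. (2025) and Hanneke et al. (2026) compare the sample complexity of full-chain and answer-only supervision.

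For general circuits, the classical way to select few steps is depth reduction. Valiant (1977) removes $o(s)$ wires from a size-$s$, logarithmic-depth circuit so that each gate depends on at most $s^{\delta}$ cut values and inputs. Exhaustive search over those dependencies is still superpolynomial. Golovnev et al. (2021) handle arbitrary depth, with a fixed compression factor of about four. Schnitger (1983) and Klawe (1994) show that purely graph-theoretic reductions cannot go much beyond Valiant's. To our knowledge, no earlier result gives polynomial statistical query cost at every constant compression ratio for general circuits. Theorem 3 builds on Schnitger's graphs and also rules out savings from algebraic cancellation.

## 3. Preliminaries and Setup

*Notation.* We write $[n]=\{1,\dots,n\}$. For an input distribution $\mathcal D$ on $\{\pm1\}^d$, let $\operatorname{dist}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. Constants in asymptotic notation are absolute.

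### 3.1 Boolean Chains of Thought

A circuit $C$ has $d$ inputs and $s$ steps, and we put $m=d+s$. Its tokens are the functions $z_j^C(x)=x_j$ for $j\le d$ and

$$z_t^C=g_t\big(z^C_{i_t},z^C_{j_t}\big),\qquad d<t\le m,$$

where $i_t,j_t<t$ and $g_t$ is any Boolean function of two bits. The answer is $z_m^C$.

A *class* $\mathcal C$ is any nonempty set of circuits with the same $d$ and $s$. Both the gates and the wiring may vary within it. Its **logical density** is

$$\rho=\frac{\ln|\mathcal C|}{s}\le \ln(16m^2).$$

### 3.2 Learning from a Compressed Chain

We use the statistical query (SQ) model of Kearns (1998).

**Definition 1 (Compression scheme).** Fix $\mathcal C$, $\mathcal D$, an accuracy $\varepsilon\in(0,1/2)$ and a length $T\in[s]$. A scheme has two parts.

1. A *teacher* assigns to each $C\in\mathcal C$ a set $K(C)$ of at most $T$ steps, including the answer. The same set is used for every input $x$.
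2. A deterministic *learner* receives $K=K(C)$ and makes at most $Q$ adaptive queries $\psi:\{\pm1\}^d\times\{\pm1\}^K\to[-1,1]$. Each response is within a tolerance $\tau\in(0,1]$ of $\mathbb E_{\mathcal D}\,\psi(x,z_K^C(x))$.

For every $C$ and all valid responses, the learner must output $h$ with $\operatorname{dist}(h,z_m^C)\le\varepsilon$. The **compression ratio** is $c=s/T$. The **compression cost** $\Phi_\varepsilon(\mathcal C,\mathcal D,T)$ is the infimum of $Q/\tau^2$ over all schemes.

A bounded gradient coordinate observed up to sampling noise is a statistical query, and $\tau$ plays the role of the noise floor in Li et al. (2026). Latent tokens computed by the learner are allowed. Losses that use the deleted steps, such as their alignment loss, are not.

### 3.3 Interaction Order

A *parity circuit* uses only multiplication and copying.

**Definition 2 (Order of a retained step).** In a parity circuit, the order of $t\in K$ is the least size of a set of inputs and earlier retained tokens that determines $z_t$.

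Under uniform inputs, a parity is either determined by a set of other parities or independent of that set. Hence this agrees with the Order-$r$ Interaction of Li et al. (2026).

## 4. Theoretical Results

### 4.1 Every Chain Can Be Compressed

**Theorem 1 (Universal compression).** *For every class $\mathcal C$, distribution $\mathcal D$, accuracy $\varepsilon$ and length $T$,*

$$\Phi_\varepsilon(\mathcal C,\mathcal D,T)\le m^{O(1)}\,\varepsilon^{-2}\,e^{4c\rho}.\tag{1}$$

*If all circuits in $\mathcal C$ have depth at most $D$, then also*

$$\Phi_\varepsilon(\mathcal C,\mathcal D,T)\le m^{O(1)}\,\varepsilon^{-2}\,4^{D}\,e^{2c\rho}.\tag{2}$$

*In both cases the learner makes $m^{O(1)}e^{2c\rho}$ queries, each of the form $h(x)z_t$ for one retained step $t$.*

The proof is in Appendix A.

**Mechanism of compression.** Put $R=e^{c\rho}$. For each deleted step, the learner keeps a list of at most $R$ candidate functions. Combining two lists gives about $R^2$ candidates for the next step. The teacher retains that step only if its statistics are shared by less than a $1/R$ fraction of the circuits still under consideration. Each such event shrinks the set of possible circuits by a factor greater than $R$. Since $|\mathcal C|=R^T$, there are fewer than $T$ such events.

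**Control of errors.** Noisy queries identify functions only approximately, and errors could double at every step. This accounts for the factor $4^D$ in (2). To remove it, we take majority votes among circuits with similar statistics and show that the *new* error is at most quadratic in the old error, up to the query noise (Lemma 5).

The theorem has three consequences.

**1. Constant compression has polynomial cost.** For the class of all $s$-step circuits, (1) gives $\Phi_\varepsilon\le\varepsilon^{-2}(4m)^{8c+O(1)}$. No SQ lower bound that covers every choice of retained steps can be superpolynomial at constant $c$ and $\varepsilon$.

**2. Gradient information suffices.** The derivative of $\mathbb E\ln(1+e^{-\vartheta h(x)z_t})$ at $\vartheta=0$ is $-\frac12\mathbb E[h(x)z_t]$. Each query is therefore a cross-entropy gradient for a suitable feature, although finding and evaluating that feature may be expensive.

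**3. The positions alone do not identify the circuit.** There are at most $(ec)^T$ possible retained sets and $e^{c\rho T}$ circuits. When $c\rho\gg\ln(ec)$, the positions carry a vanishing fraction of the circuit's description.

### 4.2 Parity Trees Are Extremal

Take $N\ge2$ balanced binary trees with $b\ge2$ leaves each, and join their roots by another balanced binary tree. Every internal node multiplies its children. There are $k=Nb$ leaves and $s=k-1$ steps.

Give each leaf its own group of $q\ge2$ input bits, of which it reads an unknown one. This defines a class $\mathcal P_{N,b,q}$ of $q^k$ circuits on $d=kq$ inputs. When $N$ and $b$ are powers of two, the tree is the one studied by Li et al. (2026).

**Theorem 2 (Lower bound).** *Let $\gamma\in(0,1)$ and $1\le T\le(1-\gamma)N$. Under uniform inputs,*

$$\Phi_{1/4}(\mathcal P_{N,b,q},\mathrm{Unif},T)\ \ge\ \frac1{2N}\Big(\frac{q}{2^{1/\gamma}}\Big)^{2b}-4.\tag{3}$$

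The proof is in Appendix B.

**Sharpness of the exponent.** Fix $b$, and let $N$ be a sufficiently large multiple of $b$. Set $q=k$, $\gamma=1/b$ and $T=(1-1/b)N$. Then

$$b<c\le b+2,\qquad k^b\le e^{c\rho}\le k^{b+2},\qquad k^2\le m\le k^3.$$

The right side of (3) is at least $k^{2b-2}$, and the depth is at most $\log_2k+2$. Together with (2), this gives

$$m^{-3}e^{2c\rho}\ \le\ \Phi_{1/4}\ \le\ m^{O(1)}e^{2c\rho}.$$

Since $b$ is arbitrary, the constant $2$ in (2) cannot be lowered. In this worst-case sense, the Law of CoT Compression holds with $\lambda=2$ at logarithmic depth, and with $2\le\lambda\le4$ at arbitrary depth.

## 5. Irreducible Chains That Are Easy to Learn

Could Theorem 1 have been proved by choosing retained steps of low order? The following example shows that it could not.

**Theorem 3 (High order without hardness).** *There is a constant $c_0$ such that, for infinitely many $s$, there is a class of $s$-step parity circuits with $\Theta(s)$ uniform inputs and depth $O(\log^2s)$ that has both of the following properties.*

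1. *For every circuit in the class, every set of at most $s/c_0$ steps that includes the answer contains a step of order $\Omega(s/\log^2s)$.*
2. *For every $T\in[s]$, there is a set of at most $T$ steps, the same for all circuits in the class, from which the answer function can be learned exactly. The learner uses tolerance $1/3$ and time $4^{s/T}s^{O(1)}$, given the internal wiring common to the class.*

The proof is in Appendix C.

**Implication.** Suppose that $c_0\le c\le\log_2s$. The scaling $m^{2(r-1)}$ of Li et al. (2026) then calls for $\exp(\Omega(s/\log s))$ samples, whichever steps are retained. Yet the learner in part 2 runs in polynomial time, because it recomputes the part of each interaction that it has already identified. This is consistent with their calculation for a one-layer model at uniform attention. It shows that a barrier based on order alone does not extend to adaptive learners.

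## 6. Discussion and Conclusion

For the best choice of retained steps, the worst-case SQ cost of compression is exponential in the description length per retained token. At logarithmic depth we obtain the exact exponent, and parity trees attain it. Reusing intermediate values can force nearly linear interaction order, but it cannot push the cost beyond (1).

Two questions remain open. The first is the exact constant at arbitrary depth, which lies between $2$ and $4$. The second is whether every constant compression ratio can be achieved in polynomial *time*. Theorem 1 bounds only queries and tolerance, so it leaves room for a cryptographic obstruction.

## Appendix A. Proof of Theorem 1

We first construct a scheme that succeeds on half of any nonempty set $\mathcal A\subseteq\mathcal C$, and then cover $\mathcal C$ by repetition. The count of retained steps adapts the halving argument from mistake-bound learning (Littlestone, 1988).

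There are two versions of the construction. The *general* version proves (1), and the *shallow* version proves (2). Set

$$R=e^{c\rho}=|\mathcal C|^{1/T},\qquad \theta=\frac1{4sR},\qquad \tau=\frac{\eta}{64s(1+\ln|\mathcal C|)},$$

where $\eta=\varepsilon/(80s^2R)$ in the general version and $\eta=\varepsilon2^{-D-1}$ in the shallow version.

### A.1 Separated Clusters

The teacher must anticipate the learner's state without knowing the noise in its responses. For this we use the standard ball-growing argument (Awerbuch, 1985).

**Lemma 4 (Ball growing).** *Let $V$ be a finite pseudometric space, $\sigma>0$ and $0<\delta\le1$. After discarding at most $\delta|V|$ points, one can partition the rest into cells of diameter at most $4\sigma\ln|V|/\delta$, such that points in different cells are at distance greater than $\sigma$.*

*Proof.* Choose an unprocessed point, and let $B_i$ be the set of unprocessed points within distance $i\sigma$ of it. Take the least $i\ge0$ with $|B_{i+1}|\le(1+\delta)|B_i|$. Then $(1+\delta)^i\le|V|$, so $i\le2\ln|V|/\delta$. Make $B_i$ a cell and discard $B_{i+1}\setminus B_i$, which has at most $\delta|B_i|$ points. Every remaining point is farther than $\sigma$ from $B_i$. Repeat until no points remain. ∎

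### A.2 The Construction

We build a tree of *rounds*. A round $(V,t,G)$ consists of a nonempty set $V\subseteq\mathcal A$, a step $t$ and a set $G$ of inputs. Each $C\in V$ already has Boolean *surrogates* $f_j^C$ for all $j<t$, and we maintain the invariant

$$|\{f_j^C:C\in V\}|\le R\qquad\text{for every }j<t.\tag{4}$$

The root is $(\mathcal A,d+1,\{\pm1\}^d)$, with $f_j^C(x)=x_j$ for $j\le d$. In a round for step $t$, we call $C$ *corrupted at $x$* if $f_j^C(x)\ne z_j^C(x)$ for some $j<t$. A round proceeds as follows.

1. **Prune.** In the general version, remove from $G$ every $x$ at which more than $\theta|V|$ circuits of $V$ are corrupted. In the shallow version, leave $G$ unchanged.

2. **Propose.** For $C\in V$, let $y^C=g_t(f^C_{i_t},f^C_{j_t})$, using the gate and wires of $C$. By (4), the set $\Gamma=\{y^C:C\in V\}$ has at most $16m^2R^2$ elements.

3. **Cluster.** The *profile* of $C$ is the vector $\big(\mathbb E[\mathbf 1_G\,y\,z_t^C]\big)_{y\in\Gamma}$. Apply Lemma 4 to $V$ with the $\ell_\infty$ distance between profiles, $\sigma=2\tau$ and $\delta=1/(8s)$. The cells have diameter at most $\eta$. A cell $W$ is *light* if $|W|<|V|/R$, and *heavy* otherwise.

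4. **Branch.** Each light cell $W$ starts a child round $(W,t,G)$ for the same step. In each heavy cell $W$, all circuits receive a common surrogate $f_t^C=f_W$, specified in A.3 and A.4. If $t<m$ and the union $V'$ of the heavy cells is nonempty, it starts one child round $(V',t+1,G)$.

There are at most $R$ heavy cells in a round, so (4) is preserved. We say that a circuit *survives* if it is never discarded.

**Number of retained steps.** Let $K(C)$ consist of $m$ and every step at which $C$ lies in a light cell. If $C$ lies in $\ell\ge1$ light cells, the last of them has size less than $|\mathcal C|R^{-\ell}=R^{T-\ell}$. That cell is nonempty, so $\ell\le T-1$. Hence $|K(C)|\le T$.

**Number of discarded circuits.** Each circuit takes part in at most $s+T\le2s$ rounds. The sum of $|V|$ over all rounds is therefore at most $2s|\mathcal A|$. It follows that at most $|\mathcal A|/4$ circuits are discarded.

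**The learner.** The tree does not depend on the target, so the learner can construct it. Suppose that the target $C$ survives and that the learner knows its current round.

- If $t\notin K(C)$, then $C$ lies in a heavy cell. The learner moves to the child formed by the heavy cells without making a query.
- If $t\in K(C)$, the learner queries all coordinates of the profile. The profile of $C$ is within $\tau$ of the responses. Different cells are more than $2\tau$ apart, so no other cell contains a profile this close. The learner thus identifies the cell of $C$ and moves accordingly.

On reaching a heavy cell at step $m$, the learner outputs its surrogate, which is $f_m^C$. It makes at most $32sm^2R^2$ queries.

Call $C$ *good* if it survives and $\operatorname{dist}(f_m^C,z_m^C)\le\varepsilon/2$. We show next that at least half of $\mathcal A$ is good.

### A.3 Accuracy at Bounded Depth

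In each heavy cell $W$, fix some $C_0\in W$, and let $f_W$ be an element of $\Gamma$ closest to $z_t^{C_0}$. Here $G$ contains all inputs. Thus, for each $y\in\Gamma$, the quantity $\operatorname{dist}(z_t^C,y)$ varies by at most $\eta/2$ over $C\in W$. For every $C\in W$,

$$
\begin{aligned}
\operatorname{dist}(z_t^C,f_W)&\le\operatorname{dist}(z_t^{C_0},y^C)+\eta/2\\
&\le\operatorname{dist}(z_t^C,y^C)+\eta\\
&\le\operatorname{dist}(z^C_{i_t},f^C_{i_t})+\operatorname{dist}(z^C_{j_t},f^C_{j_t})+\eta.
\end{aligned}
$$

By induction, a step at depth $h$ has error at most $(2^h-1)\eta$. Every surviving circuit is therefore good.

### A.4 Accuracy at Arbitrary Depth

Now let $f_W(x)$ be the majority value of $z_t^C(x)$ over $C\in W$, with ties broken arbitrarily. For $C$ uniform in a heavy cell $W$, define

$$
o_W(x)=\Pr_C\big[y^C(x)\ne z_t^C(x)\big],\qquad
\nu_W(x)=\Pr_C\big[y^C(x)=z_t^C(x)\ne f_W(x)\big].
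$$

The first quantity measures inherited errors. The second measures errors introduced by the vote.

**Lemma 5 (New errors are small).** *For a heavy cell $W$ and the pruned set $G$ of its round,*

$$\mathbb E[\mathbf 1_G\,\nu_W]\le\frac1s\,\mathbb E[\mathbf 1_G\,o_W]+\eta.$$

*Proof.* We drop the subscripts $W$ and $t$. If $y^C(x)\ne z^C(x)$, then $C$ is corrupted at $x$. Pruning and heaviness therefore give

$$o(x)\le\frac{\theta|V|}{|W|}\le\frac1{4s}\qquad(x\in G).\tag{5}$$

Let $\alpha(x)=\Pr_C[z^C(x)\ne f(x)]$ and $\beta(x)=\Pr_C[y^C(x)\ne f(x)]$. Take $C,C'$ independent and uniform in $W$. At each fixed $x$,

$$\Pr[z^C\ne y^{C'}]=\alpha+\beta-2\alpha\beta,\qquad \Pr[z^{C'}\ne y^{C'}]=\alpha+\beta-2\nu.$$

For fixed $C$ and $C'$, the two profiles differ by at most $\eta$ in the coordinate $y^{C'}$. Hence

$$\Pr_x[x\in G,\ z^C\ne y^{C'}]-\Pr_x[x\in G,\ z^{C'}\ne y^{C'}]\le\eta/2.$$

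Averaging over $C$ and $C'$ yields

$$\mathbb E[\mathbf 1_G(\nu-\alpha\beta)]\le\eta/4.\tag{6}$$

We have $\alpha\le1/2$ because $f$ is a majority. The definitions also give $\alpha\le\nu+o$ and $\beta\le\nu+o$. By (5), on $G$,

$$\alpha\beta\le\alpha\nu+\alpha o\le\frac\nu2+(\nu+o)\,o\le\frac{3\nu}4+\frac{o}{4s}.$$

Substituting this into (6) proves the lemma. ∎

**Accumulating the errors.** Let $\mu$ be the product of the uniform distribution on $\mathcal A$ and $\mathcal D$. We *charge* the pair $(C,x)$ at step $t$ if the following two conditions hold:

- $t$ is the first step with $f_t^C(x)\ne z_t^C(x)$;
- $x$ belongs to the pruned set $G$ of the round that assigns $f_t^C$.

Let $M_t$ be the measure of the pairs charged at steps up to $t$, so $M_d=0$. The sets $G$ only shrink along a branch, which gives the following fact.

$(*)$ If $C\in V$ is corrupted at $x\in G$ at the start of a round for step $t$, then $(C,x)$ was charged before step $t$.

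The heavy cells of all rounds for step $t$ are disjoint. A pair charged at step $t$ satisfies $y^C(x)=z_t^C(x)\ne f_W(x)$. Summing Lemma 5 over these cells, each with its own $G$, and using $(*)$, we obtain

$$M_t-M_{t-1}\le\sum_W\frac{|W|}{|\mathcal A|}\Big(\frac1s\mathbb E[\mathbf 1_Go_W]+\eta\Big)\le\frac{M_{t-1}}s+\eta.$$

Consequently, $M_m\le s\eta\big((1+1/s)^s-1\big)\le2s\eta$.

**Accounting for pruned inputs.** If a round removes the set $X$ from $G$, call the pairs in $V\times X$ *pruned*. These rectangles are pairwise disjoint: two rounds have disjoint sets $V$ unless one descends from the other, and in that case their sets $X$ are disjoint. By $(*)$ and the pruning rule, at least a $\theta$ fraction of each rectangle is charged. The pruned pairs therefore have measure at most $M_m/\theta\le8s^2R\eta$.

If $C$ survives and $f_m^C(x)\ne z_m^C(x)$, then $(C,x)$ is charged or pruned. Such pairs have measure at most $10s^2R\eta=\varepsilon/8$. By Markov's inequality, at most $|\mathcal A|/4$ surviving circuits have error above $\varepsilon/2$. At most $|\mathcal A|/4$ circuits are discarded, so at least half of $\mathcal A$ is good.

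### A.5 Covering the Whole Class

Apply the construction to $\mathcal C$, then to the circuits that were not good, and so on. At most $1+\log_2|\mathcal C|$ trees are needed. The teacher takes $K(C)$ from the tree in which $C$ is good.

The learner runs its procedure on every tree, abandoning a run whenever its next move is undefined. Every branch has at most $2s$ rounds, so the query bound of A.2 holds for every run. At least one run returns a function with error at most $\varepsilon/2$.

The learner then queries the correlation of each returned function with the answer and selects the one with the largest response. Its error is at most $\varepsilon/2+\tau\le\varepsilon$. In total,

$$Q\le(1+\log_2|\mathcal C|)(32sm^2R^2+1)\le m^{O(1)}R^2.$$

Finally, $1/\tau\le m^{O(1)}R/\varepsilon$ in the general version and $1/\tau\le m^{O(1)}2^D/\varepsilon$ in the shallow version. This proves (1) and (2). ∎

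## Appendix B. Proof of Theorem 2

Put $\Lambda=2^{1/\gamma}$ and $p=(\Lambda/q)^{2b}$. We may assume that $Np\le1$, since otherwise the right side of (3) is negative. In particular, $\Lambda\le q$.

Fix a scheme. There are at most $2^s$ possible retained sets, so some set $K$ is assigned to at least $2^{-s}q^k$ circuits. We restrict attention to these circuits and identify each with its leaf labels in $[q]^k$.

### B.1 Many Leaves Lie in Large Pieces

Assign each leaf to its lowest ancestor in $K$. The leaves assigned to one step form a *piece*. Every retained token is a product of parities of pieces, and the answer is the product of all of them. Call a piece *large* if it has at least $2b$ leaves.

Suppose that $T_1$ retained steps lie in the $N$ bottom trees. At least $N-T_1$ bottom trees contain no retained step, and each of these lies entirely in one of at most $T-T_1$ pieces. At most $T-T_1$ of them are the only such tree in their piece. Hence at least $N-T\ge\gamma N$ of them share a piece with another. The number $n$ of leaves in large pieces therefore satisfies $n\ge\gamma k$.

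### B.2 Removing the Information in the Retained Set

We use the maximal-restriction argument of Göös et al. (2016). Fix the labels outside the large pieces to their most frequent value. At least $2^{-s}q^n$ circuits remain, and we give them the uniform distribution.

For a collection $I$ of large pieces, let $n(I)$ be its number of leaves. Choose a maximal collection $I_0$ for which some labeling has probability at least $(\Lambda/q)^{n(I_0)}$. The empty collection qualifies. The collection of all large pieces does not, because each of its labelings has probability at most

$$2^sq^{-n}<2^kq^{-n}\le(\Lambda/q)^n.$$

Condition on the chosen labeling of $I_0$, and let $J$ be the nonempty collection of the other large pieces. By maximality, every labeling of a nonempty $I\subseteq J$ now has probability at most $(\Lambda/q)^{n(I)}\le p^{|I|}$. Since $|J|\le N$,

$$\pi:=\sum_{\emptyset\ne I\subseteq J}p^{|I|}\le(1+p)^N-1\le2Np.$$

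### B.3 Bounding the Queries

We adapt the Fourier argument for SQ lower bounds (Blum et al., 1994). On the remaining circuits, any query can be written as a function $\psi(x,w)\in[-1,1]$, where $w\in\{\pm1\}^J$ lists the parities of the pieces in $J$.

Let $S_I$ be the random set of inputs read by the pieces in $I$. This set determines their labels. The true value of the query is $\sum_{I\subseteq J}\hat\psi(S_I,I)$. We call $\hat\psi(\emptyset,\emptyset)$ its *null value*, and let $E$ be the true value minus the null value. The triangle inequality, Cauchy–Schwarz and Parseval give

$$\sqrt{\mathbb E_C[E^2]}\le\sum_{I\ne\emptyset}\Big(p^{|I|}\sum_S\hat\psi(S,I)^2\Big)^{1/2}\le\sqrt\pi.\tag{7}$$

Run the learner for at most $Q$ queries, answering each with its null value. By (7), these responses are all valid for the random target except with probability at most $Q\pi/\tau^2$.

Suppose that this run outputs $h$. The product of $h(x)$ and the answer is a function of the above form. Its null value is zero because $J\ne\emptyset$. Error at most $1/4$ requires its true value to be at least $1/2$, which by (7) has probability at most $4\pi$.

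The scheme succeeds on every target. Hence, for every target, either some null response is invalid or $h$ has error at most $1/4$. This gives $1\le\pi(Q/\tau^2+4)$, and (3) follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Two Graph Ingredients

**Lemma 6 (Schnitger, 1983).** *There are constants $\Delta$ and $\zeta>0$ such that, for infinitely many $N$, some $N$-vertex DAG $H$ with in-degrees and out-degrees at most $\Delta$ has the following property. After deleting any set of at most $\zeta N$ vertices, a directed path on at least $\sqrt N$ vertices remains.*

Schnitger's theorem is stated for edge deletion and any fixed depth exponent below one. At bounded degree it implies this vertex form.

The second ingredient is the usual unique-neighbor property of random graphs (see Sipser and Spielman, 1996).

**Lemma 7 (Unique neighbors).** *Let $a=\lfloor w/(2^{19}\Delta)\rfloor$. For any left vertex set of size at most $\Delta w$, there is a bipartite multigraph with $w$ right vertices and left degree $8$ that has the following property. For every left set $U$ with $|U|\le2a$, at least $4|U|$ right vertices receive exactly one edge from $U$.*

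*Proof.* Choose all right endpoints independently and uniformly. Expose the $8u$ edges of a set of size $u$ one at a time. The probability that at least $2u$ of them repeat an earlier endpoint is at most $2^{8u}(8u/w)^{2u}$. Summing over all sets with $1\le u\le2a$ gives at most

$$\sum_{u=1}^{2a}\Big(\frac{2^{14}e\Delta u}{w}\Big)^u\le\sum_{u\ge1}(e/16)^u<1.$$

With fewer than $2u$ repeats, more than $6u$ vertices are hit, and fewer than $2u$ of them are hit more than once. ∎

### C.2 The Circuits

Take $H$ from Lemma 6 with $N$ large. Put $\ell=\lfloor\sqrt N\rfloor$, $w=2^{\ell-1}$ and $n=Nw$, and take $a$ from Lemma 7. Replace each vertex of $H$ by a *window* of $w$ nodes.

For each vertex $i$, let $L_i$ be the union of the windows of its out-neighbors. Connect $L_i$ to window $i$ by Lemma 7. The neighbors of $v\in L_i$ in this graph are *parents* of $v$. Each node has at most $8\Delta$ parents, always counted with multiplicity.

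Each node $v$ has two input bits, $x_{v,0}$ and $x_{v,1}$. A secret $\xi\in\{0,1\}^n$ selects one of them. The value of $v$ is $x_{v,\xi_v}$ times the values of its parents. We compute it one multiplication at a time, using one copy step if there are no parents.

Every token is a parity of the selected bits, so we represent it by a vector in $\mathbb F_2^n$. These vectors do not depend on $\xi$. With $e_v$ the standard basis vectors, the vector $Z_v$ of node $v$ satisfies

$$Z_v=e_v+\sum_{u\text{ parent of }v}Z_u.$$

The $Z_v$ therefore form a basis. The coordinates of a vector $\omega$ in this basis are

$$(\partial\omega)_u=\omega_u+\sum_{v:\ u\text{ parent of }v}\omega_v.\tag{8}$$

**The answer.** Let $P$ contain exactly $a$ nodes from each window. Define $\omega^*$ in reverse topological order. For $u\in P$, set $\omega^*_u=1$. For $u\notin P$, choose $\omega^*_u$ so that $(\partial\omega^*)_u=0$.

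Then $\omega^*$ is a nonempty sum of vectors $Z_u$ with $u\in P$. We compute the corresponding product by a balanced tree, or by a copy if it has one factor, and make it the answer.

The class consists of the $2^n$ circuits obtained by varying $\xi$. We have $n\le s\le(8\Delta+1)n$ and $N=\Theta(\log^2s)$. Hence $a=\Theta(s/\log^2s)$, and the depth is $O(\log^2s)$.

### C.3 Every Short Chain Has High Order

Set $c_0=2^{20}\Delta(8\Delta+1)^2/\zeta$. Suppose that $K$ contains the answer, that $|K|\le s/c_0$, and that every retained step has order less than $a$. We derive a contradiction.

By Definition 2, adding suitable earlier retained vectors to a retained vector produces a vector of weight less than $a$. The resulting family $F_0$ has the same span as the retained vectors. We say that a family *covers* the union of its supports. Since $\omega^*$ lies in the span of $F_0$, this family covers $P$.

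**A path with few exceptional nodes.** Let $B$ contain $P$, every node whose computation includes a retained step, and the parents of those nodes. The vector of a step in the computation of $v$ is $Z_v$ plus the vectors of some parents of $v$. The vector of a step in the final tree is a sum of vectors $Z_u$ with $u\in P$. Therefore

$$\operatorname{supp}\partial\omega\subseteq B\qquad\text{for all }\omega\in F_0.\tag{9}$$

For large $N$ we have $a\ge w/(2^{20}\Delta)$, and so $|B\setminus P|\le(8\Delta+1)|K|\le\zeta Na$. At most $\zeta N$ windows thus contain more than $2a$ nodes of $B$. By Lemma 6, there is a path $i_1\to\dots\to i_\ell$ in $H$ that avoids these windows.

**Halving along the path.** We claim that if $F\subseteq F_0$ covers at least $a$ nodes of window $i_{j+1}$, then a subfamily of size at most $\lceil|F|/2\rceil$ covers at least $a$ nodes of window $i_j$.

To see this, choose a minimal $F'\subseteq F$ that covers at least $a$ nodes of $L_{i_j}$, and let $U$ be the set it covers there. Each vector has weight less than $a$, so $a\le|U|<2a$. By Lemma 7, at least $4a$ nodes of window $i_j$ have exactly one edge to $U$. At least $2a$ of them lie outside $B$.

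Let $u$ be one of these nodes, and let $v$ be its neighbor in $U$. Choose $\omega\in F'$ with $\omega_v=1$. Since $\omega$ vanishes on $L_{i_j}\setminus U$, equations (8) and (9) give

$$0=(\partial\omega)_u=\omega_u+1.$$

Thus $F'$ covers at least $2a$ nodes of window $i_j$. When $F'$ is split into two halves, one half covers at least $a$ of them. This proves the claim.

Now start with at most $a\le2^{\ell-1}$ vectors that cover the nodes of $P$ in window $i_\ell$. After $\ell-1$ applications of the claim, a single vector covers at least $a$ nodes. This contradicts its weight being less than $a$, and part 1 follows.

### C.4 An Efficient Learner

Let $b=\lceil s/T\rceil$, and initially call every node *unresolved*. Scan the steps in order. Whenever the support of a step's vector contains more than $b$ unresolved nodes, retain that step and mark those nodes as resolved. This happens at most $n/(b+1)<T$ times. Adding the answer gives at most $T$ retained steps, chosen independently of $\xi$.

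When a step is scanned, each of its operands has at most $b$ unresolved nodes in its support. The step itself therefore has at most $2b$.

The learner processes the retained steps in order. By induction, it knows $\xi_v$ for every resolved node $v$. For the current step, it tries all of the at most $4^b$ assignments to the unresolved bits $\xi_v$ in the support. Each assignment defines a parity of the inputs, and the learner queries its correlation with the token.

The correct assignment has correlation $1$, and every other assignment has correlation $0$. Tolerance $1/3$ therefore identifies the correct one, which continues the induction. At the last step the learner obtains the answer function exactly. The running time is $4^{s/T}s^{O(1)}$, which proves part 2. ∎
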